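# Minimizing the AoI in Multi-Source Relaying Systems with Arbitrary Arrivals and Link Failures: Constant-Competitive Scheduling on a Shared Route of Any Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $I$ sources that send status updates along fixed multi-hop routes. The links do not interfere, feedback is perfect, and the state of a link is common to the sources that use it. Arrivals and link failures are arbitrary and not known in advance. We develop a deterministic scheduling policy with $\mathcal O(I)$ operations per slot. When the sources share one route, its weighted sum age of information (AoI) is at most 48 times that of the best offline schedule. This holds on every sample path and for every horizon, whatever the weights and the numbers of sources and hops. In a general network the factor is $41S+7$, where $S$ is the largest number of segments on a route, a segment being a maximal run of links used by the same sources. We prove that no deterministic causal policy improves on the order $S$ in the worst case. On collection trees the factor is $\mathcal O(\log I)$. For independent Bernoulli links, the policy can also meet an average transmission budget. On a shared route with unbounded AoI, it is then within a factor 65 of the constrained optimum without knowing any arrival rate or link reliability.

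*Index Terms:* Age of information (AoI), relay, multi-hop network, competitive analysis, unknown environment.

## I. Introduction

The *age of information* (AoI) measures how old the newest update available at a destination is [2]. When the destination is far from the sources, updates pass through relays, and the sources compete for every link on the way. The decisions on different links are then coupled, because a transmission helps only if the following links forward the packet while it is still fresh.

Zakeri, Moltafet, Leinonen, and Codreanu [1] studied this problem for one relay, Bernoulli arrivals, unreliable links, and an average transmission budget. They gave three policies:

- a dynamic programming policy, whose complexity is exponential in the number of sources;
- a low-complexity drift-plus-penalty policy (DPP-SP);
- a deep reinforcement learning policy for unknown environments.

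The AoI of the last two was evaluated only by simulation. This raises a basic question: *how much freshness must be lost because the environment is unknown, and does the loss accumulate with every additional relay?*

In this paper, we show that on a shared route the loss is at most an absolute constant factor. The comparison is with a schedule that knows all future arrivals and link states. Stationarity, independence, and training are all unnecessary. The feature of [1] that makes this possible is that failures belong to links and not to sources. If each source has its own adversarial channel on a shared medium, no constant factor is attainable even over one hop [7].

We then determine what does make the loss grow. In a network with fixed routes, the worst-case loss of the best deterministic policy is linear in the number of places where routes merge or split along a route. The number of hops between those places is irrelevant.

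### A. Contributions

Our results, for the model of Section II, are as follows.

- We propose the *single-token scheduling policy* (ST-SP). We prove that it is $(41S+7)$-competitive when each route has at most $S$ segments, and hence 48-competitive on a shared route (Theorem 1).
- We prove that the same policy is $(112\ln(4I)+63)$-competitive on every collection tree (Theorem 2).
- For independent Bernoulli links, we enforce the budget of [1] and increase these factors by at most 17 (Theorem 3). No statistics are needed on a shared route with unbounded AoI. Otherwise, the link reliabilities are used to divide the budget among the sources.
- For unbounded AoI, we prove worst-case lower bounds of $S/80$ for deterministic policies and $\sqrt S/24$ for randomized policies (Theorem 4).
- We show that serving the largest weighted AoI difference, as DPP-SP does, has no constant guarantee on a shared route (Proposition 1).

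The results are analytical worst-case bounds, and the constants are not optimized.

### B. Related Works

Constant-factor guarantees are known for single-hop systems with stochastic channels [4], [5]. For one server, [6] bounds the ratio to an offline optimum in terms of the statistics of the update generation process. For one hop with source-dependent adversarial channels, [7] places the optimal competitive ratio between orders $I$ and $I^2$. Instance-dependent ratios for a fluid model with age deadlines appear in [8].

For multi-hop systems, [9] proves optimality properties of serving the newest packet of a single flow. A single source with one relay and a resource constraint is treated in [10]. The work [11] analyzes greedy scheduling in a symmetric multi-source relay system and uses learning for the general case. Tripathi, Talak, and Modiano [3] study general networks with i.i.d. links. They optimize stationary randomized policies and propose the age-difference and age-debt heuristics. Their model allows interference, which ours does not. Competitive forwarding on a line has also been studied for packet flow time; see [12].

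We know of no earlier multi-source, multi-hop AoI guarantee that holds on arbitrary sample paths and is independent of the numbers of sources and hops.

Several of our ingredients are known. Sampling when the previous update is delivered is the zero-wait rule discussed in [13]. Our priority is a weighted version of longest-in-system [14], and its quadratic form appears in [4], [5]. Tracing busy periods backward is standard in network calculus [15], and randomly shifted dyadic partitions are used in [16]. The new step is to charge the deliveries of an offline schedule to the tokens of the online policy once per segment instead of once per hop.

### C. Organization

Section II gives the model. Section III presents ST-SP and its guarantees, and Section IV adds the transmission budget. Section V gives the lower bounds, Section VI discusses complexity, and Section VII concludes. The longer proofs are in the Appendix.

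## II. System Model and Problem Formulation

### A. System Model

We consider a directed network, in which parallel links are allowed, and sources $i\in\{1,\dots,I\}$. Source $i$ has a weight $w_i>0$ and a fixed route, which is a simple path with $L_i\ge1$ links. The nodes of this route are numbered from $0$ (the transmitter) to $L_i$ (the destination). Each of them stores the freshest packet of source $i$ that it has received.

Time is slotted, with $t=1,2,\dots$. We write $u_i[t]=1$ if a new packet of source $i$ arrives at its transmitter at the beginning of slot $t$, and $u_i[t]=0$ otherwise.

*Wireless Channels:* Link $e$ is on in slot $t$ if $\rho_e[t]=1$ and off if $\rho_e[t]=0$. A transmission succeeds exactly when the link is on, whichever source it carries. As in [1], relays are full-duplex, links do not interfere, and the outcome of each transmission is known at the end of the slot.

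*Decision Variables:* In each slot, link $e$ either stays idle, $\alpha_e[t]=0$, or transmits the stored packet of one source $i$ whose route contains it, $\alpha_e[t]=i$.

*Age of Information:* Let $g_{i,l}[t]$ be the generation time of the packet of source $i$ at node $l$ at the beginning of slot $t$. Initially, every node holds a packet generated at time $0$. Thus $g_{i,0}[t]$ is the last arrival slot up to $t$, or $0$ if there is none. If $e$ is the $l$-th link of the route, then

$$
g_{i,l}[t+1]=\begin{cases}g_{i,l-1}[t],&\text{if }\alpha_e[t]=i,\ \rho_e[t]=1,\\ g_{i,l}[t],&\text{otherwise.}\end{cases}\tag{1}
$$

These times are nondecreasing in $t$ and nonincreasing in $l$. The AoI at the destination is

$$
\delta_i[t]=\min\big(t-g_{i,L_i}[t],\,N\big),
$$

where the bound $N$ is a positive integer or $\infty$.

*Topology:* A *segment* of a route is a maximal run of consecutive links that are used by the same set of sources. Since routes are simple paths, it is also a segment of every other route that uses one of its links. We denote by $S$ the largest number of segments on a route.

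A *shared route* means that all sources have the same route, so $S=1$. The system of [1] is a shared route with two links. A *collection tree* is a network in which all routes end at one node and each node has at most one outgoing link.

### B. Problem Formulation

An *input* consists of all arrivals and link states. A policy is *causal* if its decisions in slot $t$ depend only on the arrivals up to slot $t$, the link states before slot $t$, and private randomness. The cost of a policy $\pi$ over $T$ slots is

$$
C_T(\pi)=\sum_{t=1}^T\sum_i w_i\delta_i[t].
$$

Let $C_T^*$ be the least cost of any schedule that knows the whole input. A policy is *$c$-competitive* if

$$
\mathbb E\{C_T(\pi)\}\le c\,C_T^*\quad\text{for every input and every }T,\tag{2}
$$

where the expectation is over the private randomness of the policy. Such a policy is within a factor $c$ of optimal under every stochastic model of the input.

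For random inputs, we also consider the problem of [1]. Let $\overline\delta=\limsup_T\mathbb E\{C_T(\pi)\}/T$. Let $\overline K$ be the corresponding upper limit of the expected number of transmissions per slot, summed over all links. Given $\Gamma_{\max}>0$, the problem is

$$
\underset{\pi\ \text{causal}}{\text{minimize}}\quad\overline\delta\qquad\text{subject to}\quad\overline K\le\Gamma_{\max}.\tag{3}
$$

We denote its optimal value by $\overline\delta^{\,*}$.

## III. A Low-Complexity Scheduling Policy for Arbitrary Inputs

### A. The Single-Token Policy

Each source owns exactly one *token* at a time, which travels along its route. The $k$-th token of source $i$ has a start time $a_{i,k}$, where $a_{i,1}=0$, and it appears at the first link in slot $a_{i,k}+1$.

The token also has a *holding time* $P_{i,k}\in[0,\infty]$. It is *active* in slot $t$ if $t-a_{i,k}\ge P_{i,k}$. The basic policy sets all holding times to zero. The priority of the token in slot $t$ is

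$$
w_i\min(t-a_{i,k},N)^2.\tag{4}
$$

> **Algorithm 1 (ST-SP).** In every slot $t$ and on every link $e$:
>
> 1. Select an active token of highest priority among those waiting at $e$, breaking ties by source index. Transmit the stored packet of its source. If no active token is waiting, stay idle.
> 2. If the transmission succeeds and $e$ is not the last link of the route, the token waits at the next link from slot $t+1$.
> 3. If it succeeds on the last link, the token is *retired*, and the source receives a new token with start time $t$.

The policy does not observe arrivals, so it may resend a packet. The token movements depend only on the link states.

### B. Performance Guarantees

Fix a horizon $T$, and consider the tokens that appear in slots $1,\dots,T$. Let $X_{i,k}\ge1$ be the number of these slots in which token $(i,k)$ exists. Define

$$
F(x)=\int_0^x\min(y,N)\,dy,\qquad W_T=\sum_{i,k}w_iF\big(\min(P_{i,k},X_{i,k})\big).
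$$

The basic policy has $W_T=0$.

**Theorem 1.** *For every network, input, horizon $T$, bound $N$, and choice of weights and holding times,*

$$
C_T(\text{ST-SP})\le(41S+7)\,C_T^*+\tfrac{49}{6}W_T.\tag{5}
$$

*In particular, the basic policy is 48-competitive on a shared route with any number of sources and links.*

*Proof.* See Appendix A. ∎

A route in a collection tree can have as many as $I$ segments. The policy nevertheless has a logarithmic ratio there.

**Theorem 2.** *On a collection tree, (5) also holds with $41S+7$ replaced by $112\ln(4I)+63$.*

*Proof.* See Appendix B. ∎

In what follows, $\kappa$ denotes $41S+7$. On a collection tree, it denotes the smaller of the two factors.

**Remark 1.** Instantaneous end-to-end feedback is not essential. A token can carry its start time in the packet header, and a delayed, time-stamped acknowledgment of its retirement acts as a holding time for the next token. Suppose that $P_{i,k}\le\beta L_i$ for some $\beta\ge1$. Then

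$$
F\big(\min(P_{i,k},X_{i,k})\big)\le\int_0^{X_{i,k}}\min(y,\beta L_i,N)\,dy\le\beta\sum_{t=a_{i,k}+1}^{a_{i,k}+X_{i,k}}\min(t,L_i,N).
$$

Every schedule has $\delta_i[t]\ge\min(t,L_i,N)$. Hence $W_T\le\beta C_T^*$, and the ratio is at most $\kappa+9\beta$.

### C. A Counting Lemma

The following lemma is the reason why the number of hops does not appear in (5).

A *trip* of source $i$ is a sequence of slots $t_1<\dots<t_{L_i}$ in which the successive links of its route are on. Two trips are *disjoint* if they never use the same link in the same slot.

Fix $\lambda>0$. A token is *urgent* in a slot if it is active and its priority is at least $\lambda$. An urgent token stays urgent until it is retired.

Let $\mathcal T$ be a segment, or the whole network if it is a collection tree. In both cases, each link of $\mathcal T$ has at most one successor in $\mathcal T$. A token follows successors and *leaves* $\mathcal T$ when it crosses a link that has none.

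**Lemma 1.** *Let $J$ be a finite set of consecutive slots. Consider $n$ pairwise disjoint trips that pass through $\mathcal T$ and have all their slots in $J$. Suppose that each trip has a witness, that is, a token which in every slot of $J$ is urgent and waits at one of the trip's links in $\mathcal T$. Trips may share a witness. Then at least $n$ tokens leave $\mathcal T$ during $J$ while urgent.*

*Proof.* Call a link *busy* in a slot if an urgent token waits at it. If a link is busy and on, an urgent token crosses it.

We define integers $z_e\le y_e$ for the links of $\mathcal T$, working backward from the last links:

- If $e$ has no successor, let $y_e=\max J$. If its successor is $e'$, let $y_e=z_{e'}-1$.
- Let $z_e$ be the largest integer $t\le y_e$ such that $t\notin J$ or $e$ is not busy in slot $t$.

Call $(e,t)$ a *cut pair* if $z_e<t\le y_e$ and $\rho_e[t]=1$. At each cut pair, $t\in J$ and an urgent token crosses $e$.

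We first show that the cut pairs yield distinct tokens that leave during $J$. Suppose that an urgent token crosses $e$ in a slot $t\in J$ with $t\le y_e$, and that $e$ has a successor $e'$. The token reaches $e'$ in slot $t+1\le z_{e'}$. Thus $z_{e'}\in J$, and $e'$ is not busy in slot $z_{e'}$. The token must therefore cross $e'$ before slot $z_{e'}$, and in particular by slot $y_{e'}$. By induction, it uses no cut pair after $e$ and leaves $\mathcal T$ during $J$.

It remains to show that each trip uses a cut pair, since disjoint trips then use different ones. Suppose that a trip uses none. Let it cross the links $e_1,\dots,e_m$ of $\mathcal T$ in slots $t_1<\dots<t_m$. Since $t_m\le y_{e_m}$, we must have $t_m\le z_{e_m}$. This gives $t_{m-1}\le y_{e_{m-1}}$. Continuing backward, we obtain $t_j\le z_{e_j}$ for every $j$.

Hence $z_{e_1}<\dots<z_{e_m}$ all belong to $J$, and $e_j$ is not busy in slot $z_{e_j}$. The witness is therefore beyond $e_1$ in slot $z_{e_1}$. By induction, it is beyond $e_j$ in slot $z_{e_j}$. For $j=m$, this contradicts the definition of a witness. ∎

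## IV. Scheduling Under the Transmission Budget

We now use the holding times to address problem (3). Divide the budget into shares $\Gamma_i\ge0$ with $\sum_i\Gamma_i\le\Gamma_{\max}$. Let $A_{i,k}$ be the total number of transmissions, successful or not, made for token $(i,k)$. For $\Gamma_i>0$, set

$$
P_{i,1}=0,\qquad P_{i,k+1}=A_{i,k}/\Gamma_i.\tag{6}
$$

Each token thus waits until the share of its source has paid for the previous token. For $\Gamma_i=0$, set $P_{i,1}=\infty$.

Let $p_e$ be the reliability of link $e$, and let $c_i$ be the sum of $1/p_e$ over the route of source $i$. Define

$$
\Phi(\boldsymbol\Gamma)=\sum_iw_i\,\varphi(\Gamma_i/c_i),\qquad\varphi(r)=rF(1/r),\qquad\varphi(0)=N.
$$

Explicitly, $\varphi(r)=1/(2r)$ for $r\ge1/N$, and $\varphi(r)=N-N^2r/2$ for $r<1/N$. This function is convex and nonincreasing, and it is continuous as a map into $[0,\infty]$.

**Theorem 3.** *Suppose that the link states are independent over links and slots, with $\Pr\{\rho_e[t]=1\}=p_e>0$. Let the arrivals be any process independent of the link states. Then ST-SP with the holding times (6) satisfies $\overline K\le\Gamma_{\max}$ and*

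$$
\overline\delta\le\kappa\,\overline\delta^{\,*}+\tfrac{49}{3}\Phi(\boldsymbol\Gamma).
$$

*Moreover, $\min_{\boldsymbol\Gamma}\Phi(\boldsymbol\Gamma)\le\overline\delta^{\,*}$. Hence shares that minimize $\Phi$ give $\overline\delta\le(\kappa+17)\,\overline\delta^{\,*}$.*

*Proof.* See Appendix C. ∎

For the system of [1], the factor is 65 for every $N$. The shares never depend on the arrival rates. In the following case, they do not depend on the reliabilities either.

**Corollary 1.** *Under the assumptions of Theorem 3, consider a shared route with $N=\infty$. With the shares $\Gamma_i=\Gamma_{\max}\sqrt{w_i}/\sum_j\sqrt{w_j}$, ST-SP is feasible for (3) and satisfies $\overline\delta\le65\,\overline\delta^{\,*}$.*

*Proof.* All $c_i$ are equal, so $\Phi$ is proportional to $\sum_iw_i/\Gamma_i$. The stated shares minimize this sum by the Cauchy–Schwarz inequality. ∎

## V. Lower Bounds

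### A. All Causal Policies

The dependence on $S$ in Theorem 1 is necessary.

**Theorem 4.** *Let $N=\infty$. For every integer $S\ge1$, each of the following statements holds on some network with unit weights and at most $S$ segments per route.*

1. *No deterministic causal policy is $c$-competitive with $c<S/80$.*
2. *No randomized causal policy is $c$-competitive with $c<\sqrt S/24$.*

*Proof.* See Appendix D. ∎

By Theorems 1 and 4, the optimal deterministic ratio over this class of networks is $\Theta(S)$.

### B. Policies Based on AoI Differences

The *difference rule* serves, on each link, a source with the largest weighted difference between the AoIs at the two ends of the link. DPP-SP [1] reduces to this rule when $\Gamma_{\max}=2$, its parameter $V$ is positive, and its virtual queue starts empty. With unit weights and no interference, the age-difference policy of [3] does too.

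**Proposition 1.** *Consider a shared route with $N=\infty$ and $I\ge2$.*

1. *With two error-free links and an arrival in every slot, there are weights for which the long-run cost of the difference rule is at least $(I-1)/10$ times the optimum.*
2. *With $I$ links and unit weights, the competitive ratio of the difference rule is at least $(I-1)/6$.*

*Proof.* See Appendix E. ∎

Changing how the weights enter the rule cannot remove the second failure. In that example the rule keeps a standing queue at every relay, which ST-SP avoids by allowing only one token per source.

## VI. Complexity Analysis

In each slot, ST-SP evaluates one priority per source and compares it with the best priority found so far at the same link. This takes $\mathcal O(I)$ arithmetic operations for the whole network. For each source, the controller stores a token position, a start time, a holding time, and a transmission count.

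The basic policy has no offline phase. Under a budget, the shares solve a separable convex problem with one coupling constraint. For $N=\infty$, its solution is $\Gamma_i\propto\sqrt{w_ic_i}$. The online complexity is therefore of the same order as that of DPP-SP on two links, and it does not grow with the route lengths.

## VII. Conclusion

We studied multi-source relaying with arbitrary arrivals and link failures, for fixed routes and non-interfering links whose states are common to their users. On a shared route, knowing the entire future improves the weighted sum AoI by at most an absolute constant factor over a simple causal policy. In general networks, the optimal deterministic factor is linear in the number of segments. With independent Bernoulli links, the upper bounds extend to an average transmission budget.

We have not determined whether the logarithm is necessary on collection trees. The optimal randomized ratio, which lies between orders $\sqrt S$ and $S$, also remains open.

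## Appendix

We use the following properties of $F$, which follow directly from its definition:

- $F$ is convex, and $F(cx)\le c^2F(x)$ for $c\ge1$. Hence $F(x+y)\le2F(x)+2F(y)$.
- With $M=\min(x,N)$, we have $F(x)=M(x-M/2)\ge M^2/2$.
- The function $z\mapsto F(\sqrt z)$ is concave.

### A. Proof of Theorem 1

Fix the input and $T$, and define

$$
Q=\sum_{i,k}w_iF(X_{i,k}).
$$

We bound the cost of ST-SP in terms of $Q$, and then bound $Q$ in terms of $C_T^*$ and $W_T$.

Let $n(\lambda)$ be the number of tokens whose priority reaches $\lambda$ by slot $T$. Then

$$
\int_0^\infty n(\lambda)\,d\lambda=\sum_{i,k}w_i\min(X_{i,k},N)^2\le2Q.\tag{7}
$$

**Step 1: The cost of ST-SP.** We show that

$$
C_T(\text{ST-SP})\le7C_T^*+\tfrac72Q.\tag{8}
$$

Fix a source and omit its index. Put $a_0=-1$, $X_0=1$, and $g_0[0]=0$. For a slot $t$ in which token $k$ exists, define $\Delta[t]=t-a_{k-1}-1$.

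If $k\ge2$, token $k-1$ left the transmitter no earlier than slot $a_{k-1}+1$ and was retired before slot $t$. Therefore

$$
g_L[t]\ge g_0\big[t-\Delta[t]\big].\tag{9}
$$

For $k=1$, this inequality is trivial. Summing over the slots of each token gives

$$
\sum_{t=1}^T\min(\Delta[t],N)\le\sum_{k\ge1}\big(F(X_{k-1}+X_k)-F(X_{k-1})\big)\le\sum_{k\ge1}\big(F(X_{k-1})+2F(X_k)\big)\le3\sum_{k\ge1}F(X_k).\tag{10}
$$

The last inequality holds because the last token has $X_k\ge1=X_0$.

Let $G(z)$, $G_\Delta(z)$, and $G_0(z)$ count the slots $t\in\{1,\dots,T\}$ in which $t-g_L[t]$, $\Delta[t]$, and $t-g_0[t]$, respectively, exceed $z$.

Take integers $x,y\ge0$, and suppose that $t-g_L[t]>x+y$ and $\Delta[t]\le x$. Then $t-x\ge1$, and (9) gives $(t-x)-g_0[t-x]>y$. Hence

$$
G(x+y)\le G_\Delta(x)+G_0(y).
$$

For each integer $0\le z<N$, apply this with $y=\lfloor z/7\rfloor$ and $x=z-y$. Each value of $y$ occurs at most seven times. Each value of $x$ occurs at most once, except that positive multiples of 6 may occur twice. Since $G_\Delta$ is nonincreasing,

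$$
\sum_{t=1}^T\delta[t]=\sum_{z<N}G(z)\le7\sum_{y<N}G_0(y)+\frac76\sum_{x<N}G_\Delta(x).
$$

The first sum on the right is the total AoI at the transmitter. Under any schedule, this is at most the total AoI at the destination. The second sum is the left side of (10). Weighting and adding over the sources proves (8).

**Step 2: The offline cost as an area.** Fix an optimal offline schedule. Apply its decisions in an auxiliary system with the same link states, in which every source has an arrival in every slot.

Each non-initial packet delivered in that system defines a trip, namely the slots in which it first crosses the links of its route. The first of these slots is its generation slot. We call these the *reference trips*. They are pairwise disjoint, because a transmission carries only one packet.

Let $\sigma_i[t]$ be the generation time of the destination's packet in the auxiliary system. By (1), the offline schedule has $g_{i,L_i}[t]\le\sigma_i[t]$ on the actual input.

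We now consider real intervals $J=(v,v+\ell]\subseteq(0,T]$. The slots of $J$ are the integers in it. The *area* of a set of intervals is its Lebesgue measure in the coordinates $(v,\ell)$. For a set of pairs $(i,J)$, the *weighted area* is the sum over $i$ of $w_i$ times the area of the intervals paired with $i$.

Call $(i,J)$ *empty* if $\ell\le N$ and no reference trip of source $i$ has all its slots in $J$. Suppose that $(i,J)$ is empty and that the right endpoint of $J$ lies in $(t-1,t]$. Then $v\ge\sigma_i[t]$, since otherwise $J$ would contain the trip that starts in slot $\sigma_i[t]$. Thus $\ell\le\min(t-\sigma_i[t],N)$. Integrating over the right endpoint gives

$$
\text{weighted area of the empty pairs}\ \le\ C_T^*.\tag{11}
$$

**Step 3: Short intervals.** Fix $\gamma\in(0,1]$. Consider a token of source $i$ with parameters $a$, $X$, and $P$, and put $M=\min(X,N)$. Its *window* is $(a,a+X]$. The windows of each source partition $(0,T]$.

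Call $(i,J)$ *short* if $J$ lies in this window and

$$
\ell\le\gamma\min(v-a,N).
$$

Call it *admissible* if, in addition, $v-a\ge P$. Define its *level* by $\lambda(i,J)=w_i\min(v-a,N)^2$. For an admissible pair, the token is active and has priority at least $\lambda(i,J)$ in every slot of $J$. Also,

$$
w_i\ell^2\le\gamma^2\lambda(i,J).\tag{12}
$$

For $\ell\le\gamma M/(1+\gamma)$, every $v$ with $\ell/\gamma\le v-a\le X-\ell$ gives a short pair. The short pairs of this token therefore have area at least

$$
\int_0^{\gamma M/(1+\gamma)}\Big(X-\frac{1+\gamma}{\gamma}\,\ell\Big)d\ell=\frac{\gamma}{1+\gamma}F(X)\ge(\gamma-\gamma^2)F(X).
$$

Those with $v-a<P$ have area at most $\gamma F(\min(P,X))$. Hence

$$
\text{weighted area of the admissible pairs}\ \ge\ (\gamma-\gamma^2)Q-\gamma W_T.\tag{13}
$$

A token passes from one segment to the next in at most $S-1$ slots. Its short intervals that contain a given slot have area at most $(\gamma M)^2/2\le\gamma^2F(X)$.

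Call an admissible pair *good* if it is not empty and contains no slot in which its token passes to a new segment. For a good pair $(i,J)$, the interval $J$ contains a reference trip of source $i$, and the token waits in a single segment in all slots of $J$. By (11) and (13), the weighted area $\mathcal A$ of the good pairs satisfies

$$
\mathcal A\ge(\gamma-S\gamma^2)Q-\gamma W_T-C_T^*.\tag{14}
$$

**Step 4: A random dyadic grid.** Choose an integer $K$ with $2^K\ge T$. Let $U$ be uniform on $[0,1)$, and given $U$, let $Z$ be uniform on $[0,2^{K+U})$. The *cells* are the intervals

$$
\big(Z+m2^{j+U},\ Z+(m+1)2^{j+U}\big],\qquad m,j\in\mathbb Z,\quad j\le K.
$$

Any two cells are nested or disjoint.

Given $U$, the left endpoints of the cells of length $\ell=2^{j+U}$ form a uniformly shifted lattice of density $1/\ell$. Moreover, $d\ell=\ell\ln2\,dU$. Thus every measurable set $\mathcal B$ of subintervals of $(0,T]$ satisfies

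$$
\operatorname{area}(\mathcal B)=\ln2\cdot\mathbb E\Big\{\sum_{\text{cells }J\in\mathcal B}|J|^2\Big\}.\tag{15}
$$

**Step 5: Charging trips to tokens.** Fix the grid. Assign each good pair $(i,J)$ in which $J$ is a cell to one reference trip of source $i$ contained in $J$.

The cells assigned to a trip $\tau$ are nested. If there are any, let $J_\tau$ be the largest, let $\lambda_\tau$ be the level of that pair, and let $\mathcal T_\tau$ be the segment in which its token waits. Summing a geometric series and using (12), we obtain

$$
\sum_{\text{good }(i,J),\ J\text{ a cell}}w_i|J|^2\le\frac43\gamma^2\sum_\tau\lambda_\tau.\tag{16}
$$

Fix $\lambda>0$ and a segment $\mathcal T$. Consider the trips with $\lambda_\tau\ge\lambda$ and $\mathcal T_\tau=\mathcal T$. All of them traverse the whole of $\mathcal T$. The maximal cells among their $J_\tau$ are disjoint, and each of these trips lies in one of them.

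Each maximal cell comes with a token that is urgent and waits in $\mathcal T$ in all its slots. This token is a witness for all the considered trips in that cell. By Lemma 1, the number of considered trips is at most the number of tokens that leave $\mathcal T$ by slot $T$ while urgent.

Each token leaves at most $S$ segments. Adding over the segments therefore gives

$$
\#\{\tau:\lambda_\tau\ge\lambda\}\le S\,n(\lambda).
$$

Integrating over $\lambda$ and using (7), we obtain $\sum_\tau\lambda_\tau\le2SQ$. This holds for every grid, so (15) and (16) give

$$
\mathcal A\le\tfrac83(\ln2)\,S\gamma^2Q.\tag{17}
$$

**Step 6: Conclusion.** Combining (14) and (17) yields

$$
\gamma\Big(1-S\gamma\big(1+\tfrac83\ln2\big)\Big)Q\le C_T^*+\gamma W_T.
$$

Take $\gamma=1/(5S)$. The expression in the outer parentheses then exceeds $0.43>3/7$. Hence

$$
Q\le\tfrac{35}{3}S\,C_T^*+\tfrac73W_T.
$$

Substituting this in (8) proves (5), since $245/6<41$. ∎

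### B. Proof of Theorem 2

We use the notation of Appendix A. Call an admissible pair $(i,J)$ *full* if each half of $J$ contains a reference trip of source $i$.

Every other admissible pair has an empty half. The maps that send an interval to its left half and to its right half are injective and halve areas. By (11) and (13), the weighted area $\mathcal A'$ of the full pairs satisfies

$$
\mathcal A'\ge(\gamma-\gamma^2)Q-\gamma W_T-4C_T^*.\tag{18}
$$

Fix the grid and $\lambda>0$. For a cell $J\subseteq(0,T]$, define:

- $m(J)$, the number of sources $i$ for which $(i,J)$ is full and has level at least $\lambda$;
- $d(J)$, the number of tokens retired in $J$ while urgent.

Apply Lemma 1 to the whole tree and to either half $J^\pm$ of $J$. Use one reference trip for each source counted by $m(J)$, with that source's token as witness. This gives

$$
m(J)\le\min\big(d(J^-),\,d(J^+),\,I\big).
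$$

A cell with $m(J)>0$ contains at least two slots, so there are finitely many such cells. For each of them, choose a half $J'$ with the smaller value of $d$. Charge $\min(1,I/d(J'))$ to each token counted by $d(J')$. These charges add up to at least $m(J)$.

The halves through which a given token is charged are nested, say $J'_0\subset J'_1\subset\cdots$. Each $J'_{r+1}$ contains the parent cell of $J'_r$, so $d(J'_{r+1})\ge2d(J'_r)$. Hence $d(J'_r)\ge2^r$. With $b=\lfloor\log_2I\rfloor$, the total charge to the token is at most

$$
\sum_{r\ge0}\min(1,I2^{-r})=b+1+I2^{-b}\le\log_2(4I),
$$

where we used $2^x\le1+x$ on $[0,1]$.

It follows that $\sum_Jm(J)\le\log_2(4I)\,n(\lambda)$. Integrating over $\lambda$ and using (7), (12), and (15), we obtain

$$
\mathcal A'\le2\gamma^2\ln(4I)\,Q.
$$

Put $\Lambda=1+2\ln(4I)$ and $\gamma=1/(2\Lambda)$. Then (18) gives $Q\le16\Lambda C_T^*+2W_T$. By (8), the cost of ST-SP is at most $(56\Lambda+7)C_T^*+7W_T$, which proves the theorem. ∎

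### C. Proof of Theorem 3

We use two standard facts [17]. Let $A_1,A_2,\dots$ be positive i.i.d. variables with finite mean $c$.

- *Elementary renewal theorem.* The index $\nu(x)=\min\{n:A_1+\dots+A_n>x\}$ satisfies $\mathbb E\{\nu(x)\}/x\to1/c$ as $x\to\infty$.
- *Wald's identity.* For a stopping time $\nu$ and a function $h\ge0$, we have $\mathbb E\{\sum_{k\le\nu}h(A_k)\}=\mathbb E\{\nu\}\,\mathbb E\{h(A_1)\}$.

*Feasibility.* ST-SP decides before the current link states are revealed. The token process therefore has the same law if each token reads its outcomes on link $e$ from its own independent Bernoulli($p_e$) sequence.

In this representation, $A_{i,1},A_{i,2},\dots$ are all defined and i.i.d. Each is a sum of independent geometric variables. Its mean is $c_i$, and its variance is at most $\sum_ep_e^{-2}\le c_i^2$, where the sum is over the route.

Fix a source with $\Gamma_i>0$, and let $\nu=\nu(\Gamma_iT)$. By (6), token $k+1$ exists for at least $A_{i,k}/\Gamma_i$ slots. Tokens $2,\dots,\nu+1$ therefore cannot all be retired by slot $T$, so at most $\nu+1$ tokens appear. The expected number of transmissions of the source is at most

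$$
c_i\big(\mathbb E\{\nu\}+1\big)=\Gamma_iT+o(T).
$$

A source with $\Gamma_i=0$ never transmits. Hence $\overline K\le\Gamma_{\max}$.

*Cost.* By the properties of $F$ and the bound $\mathbb E\{A_{i,1}^2\}\le2c_i^2$,

$$
\mathbb E\{F(A_{i,1}/\Gamma_i)\}\le F(\sqrt2\,c_i/\Gamma_i)\le2F(c_i/\Gamma_i).
$$

Source $i$ contributes at most $w_i\sum_{k\le\nu}F(A_{i,k}/\Gamma_i)$ to $W_T$. By the two facts above, the expectation of this sum is at most $2w_i\varphi(\Gamma_i/c_i)T+o(T)$. A source with $\Gamma_i=0$ contributes $w_iF(T)\le w_i\varphi(0)T$. Thus

$$
\limsup_T\mathbb E\{W_T\}/T\le2\Phi(\boldsymbol\Gamma).
$$

Every policy costs at least $C_T^*$ on every input, so $\limsup_T\mathbb E\{C_T^*\}/T\le\overline\delta^{\,*}$. Taking expectations in Theorems 1 and 2 proves the cost bound.

*Lower bound on $\overline\delta^{\,*}$.* Consider any feasible causal policy. Let $T\Gamma_i^{(T)}$ be its expected number of transmissions for source $i$ in the first $T$ slots. Let $Y_i$ be the number of changes in the sequence $g_{i,L_i}[1],\dots,g_{i,L_i}[T]$.

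Each change brings a different packet, which has crossed every link of the route. By causality, the expected number of successes of source $i$ on link $e$ is $p_e$ times its expected number of attempts there. Therefore

$$
c_i\,\mathbb E\{Y_i\}\le T\Gamma_i^{(T)}.
$$

The changes divide the $T$ slots into $Y_i+1$ runs. The AoI is always at least 1, so a run of length $x$ has total AoI at least $F(x)$. Since $F$ is convex,

$$
\sum_{t=1}^T\delta_i[t]\ge(Y_i+1)F\Big(\frac{T}{Y_i+1}\Big)=T\varphi\Big(\frac{Y_i+1}{T}\Big).
$$

Since $\varphi$ is convex and nonincreasing,

$$
\frac{\mathbb E\{C_T\}}{T}\ge\sum_iw_i\,\varphi\Big(\frac{\Gamma_i^{(T)}}{c_i}+\frac1T\Big).
$$

Choose a subsequence along which the bounded vector $\boldsymbol\Gamma^{(T)}$ converges. By feasibility, its limit is a valid vector of shares. Continuity of $\varphi$ then gives $\overline\delta\ge\min\Phi$. ∎

### D. Proof of Theorem 4

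Every competitive ratio is at least 1, so we may assume that $S\ge9$.

*The network.* There are $n$ links $f_1,\dots,f_n$ used by all $I$ sources. Source $i$ has the route

$$
h_{i,1},\ f_1,\ h_{i,2},\ f_2,\ \dots,\ h_{i,n},\ f_n,\ h_{i,n+1},
$$

where the links $h_{i,j}$ are private to it. Each route has $2n+1$ segments. Packets arrive in every slot, and we call a packet *new* if its generation time is positive.

Links are off unless stated otherwise. To *sweep* a part of a route means to turn on its links one after another, for one slot each. The input consists of at most $n$ rounds. Round $j$ uses sets of sources $\mathcal S'\subseteq\mathcal S$ and has three steps:

1. For each $i\in\mathcal S$ in turn, sweep its route from $h_{i,1}$ through $h_{i,j}$.
2. Turn on $f_j$ for $|\mathcal S'|$ slots.
3. For each $i\in\mathcal S'$ in turn, sweep its route from $h_{i,j+1}$ to the end.

An offline schedule can deliver, for every $i\in\mathcal S'$, a packet generated in this round.

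Call a source *blocked* under a policy if there is no round in which it both belongs to $\mathcal S'$ and is transmitted on $f_j$ in step 2. We claim that no new packet of a blocked source $i$ crosses $h_{i,j+1}$ by the end of round $j$.

Indeed, by induction none has crossed $h_{i,j}$ before round $j$. During round $j$, such a packet would have to cross $f_j$ in step 2 and then $h_{i,j+1}$ in step 3. The latter link is on only if $i\in\mathcal S'$, so this is impossible. A blocked source therefore has $\delta_i[t]=t$ throughout.

*Deterministic policies.* Let $m=2^K$ be the largest power of two with $8m+1\le S$. Then $m\ge S/16$. Put $n=4m$ and $I=4^{K+1}$.

In every round, take $|\mathcal S'|=|\mathcal S|/2$. Choose $\mathcal S'$ among the sources that the policy did not transmit on $f_j$ in step 2. This defines a fixed input, because the policy is deterministic and causal. All sources are blocked.

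Group the rounds into epochs $q=1,\dots,m$, each padded with off slots to a common length $B$. Let $2^{v(q)}$ be the largest power of two dividing $q$. Epoch $q$ has $2(1+v(q))$ rounds, so there are $4m-2\le n$ rounds in total.

In each round, let $\mathcal S$ consist of the sources that the offline schedule has not yet refreshed in the current epoch. Its size is always even. After epoch $q$, a fraction $4^{-1-v(q)}$ of the sources has not been refreshed in that epoch.

With $T=mB$, the policy costs at least $IT^2/2$.

Now consider the offline schedule in any slot, and let $y\ge2$ be an integer. If a source has AoI above $yB$, then the preceding $y-1$ epochs exist and the source was refreshed in none of them. When $2^k\le y-1<2^{k+1}$, one of these epochs has $v(q)\ge k$. The fraction of such sources is then at most $4^{-k-1}$. Hence the AoI, averaged over the sources, is at most

$$
B\Big(2+\sum_{k\ge0}2^k4^{-k-1}\Big)=\tfrac52B.
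$$

Thus $C_T^*\le\frac52BIT$, and the ratio is at least $m/5\ge S/80$.

*Randomized policies.* Let $I$ be the largest even integer with $I^2+1\le S$. Then $I\ge\sqrt S/2$. Use $n=I^2/2$ rounds, each padded to length $B$, and put $T=nB$. In every round, $\mathcal S$ contains all sources, and $\mathcal S'$ consists of one source drawn independently and uniformly.

The draw does not affect the input until step 3. Any causal policy therefore transmits the drawn source in step 2 with probability at most $1/I$. The expected number of blocked sources is at least $I-n/I=I/2$, so $\mathbb E\{C_T\}\ge IT^2/4$.

Under the offline schedule, the expected AoI of a source is at most

$$
B\Big(2+\sum_{y\ge2}(1-1/I)^{y-1}\Big)=(I+1)B.
$$

Averaging (2) over this random input gives

$$
c\ge\frac{n}{4(I+1)}\ge\frac{I}{12}\ge\frac{\sqrt S}{24}.
$$

∎

### E. Proof of Proposition 1

*Part 1.* Let $w_1=I^2$, and let $w_i=1$ for $i\ge2$. On the first link, the weighted difference of source 1 is always at least $I^2$. Any other source is therefore sent only when its AoI at the relay is at least $I^2$. Its average AoI is at least $I^2/2$, so the long-run cost is at least $(I-1)I^2/2$.

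For comparison, send source 1 in every other slot, send the remaining sources in round-robin order in between, and let the relay forward immediately. Source 1 then has AoI at most 3, and the others have AoI at most $2I$. The long-run cost is at most $5I^2$, which proves the claim.

*Part 2.* Put

$$
m=(I+2)^2,\qquad b=Im^2+1,\qquad B=Ib,\qquad T=mB.
$$

Round $r\in\{1,\dots,m\}$ consists of the slots $t_{r,j}=rB+(j-1)b$ for $j=1,\dots,I$. In these slots, links $1,\dots,\min(r,I)$ are on. In all other cases, links are off.

Call the initial packets number 0. Packet $r$ of source $i$ arrives

$$
d_{i,r}=B-(r-1)I-i
$$

slots after packet $r-1$. Its arrival slot lies in $(rB-b,\,rB)$, which is after round $r-1$ and before round $r$. The gaps $d_{i,r}$ are positive and strictly decreasing in $(r-1)I+i$.

We claim that under the difference rule, at the beginning of slot $t_{r,j}$, each node $l$ with $1\le l\le\min(r,I)$ holds

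- packet $r-l+1$ of each source $i<j$;
- packet $r-l$ of each source $i\ge j$.

Nodes $l>r$ hold packet 0. The claim is true at $t_{1,1}$.

If it is true at $t_{r,j}$, then on link $l$ a source $i\ge j$ has difference $d_{i,r-l+1}$. A source $i<j$ has difference $d_{i,r-l+2}$ if $l\ge2$, and difference 0 if $l=1$. The unique maximum belongs to source $j$, so every link that is on serves source $j$. The claim follows by induction.

Consequently, every source has AoI at least $(I-1)B$ in all slots $IB\le t<T$. The rule therefore costs at least $I(I-1)(m-I)B^2$.

An offline schedule can instead proceed as follows from round $I$ on. It sends packet $r$ of source $j$ on the first link in slot $t_{r,j}$, and advances it by one link every $b$ slots. No two of these packets compete for a link, and packet $r$ is delivered before slot $(r+2)B$. From slot $(I+2)B$ on, every AoI is at most $4B$. Hence

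$$
C_T^*\le I\big((I+2)^2+4m\big)B^2=5ImB^2.
$$

Since $m-I\ge7m/8$, the ratio is at least $7(I-1)/40\ge(I-1)/6$. ∎
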